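# The Price of Monotonicity in Alternating Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating linearization method of Kiwiel, Rosa and Ruszczyński is Douglas–Rachford splitting with null steps inserted to keep the objective monotone at the prox centers. We ask what this property costs. We construct a strongly convex problem in $\mathbb R^3$ on which Douglas–Rachford splitting converges linearly, while every monotone variant with prox coefficients between two positive constants needs $\Omega(1/\epsilon)$ iterations to reach accuracy $\epsilon$. The bound holds however the moves of the center are timed or relaxed, and the original descent test attains it. On this problem no monotone run can have both objective values tending to the optimum and convergent subgradients. For piecewise linear-quadratic problems and a constant prox coefficient, the worst-case count for the original test has exact order $\log^2(1/\epsilon)$. Replacing that test by simple decrease can destroy convergence.

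**Key words.** Convex programming, alternating linearization, operator splitting, descent methods, lower complexity bounds.

## 1 Introduction

We consider the problem
$$\text{minimize}\quad F(x):=h(x)+f(x),\tag{1.1}$$
where $h:\mathbb R^n\to(-\infty,+\infty]$ is closed proper convex, $f:\mathbb R^n\to\mathbb R$ is convex, and the minimum $F^*$ is attained.

The alternating linearization method [KRR95] solves proximal subproblems in which $f$ and $h$ are linearized in turn. It moves the prox center only when a descent test is passed. If the test is deleted, it becomes the Douglas–Rachford method [LiM79], as observed in [LPR14]. Monotonicity of $F$ at the centers is the feature by which [KRR95] sets the method apart from operator splitting.

*Does monotonicity have a price, and could a better rule for moving the center avoid it?*

Our main result (Theorem 3.5) concerns all rules at once, including rules that know the problem and the solution. On one strongly convex problem, with prox coefficients bounded above and away from zero, monotonicity raises the iteration count from $O(\log(1/\epsilon))$ to $\Omega(1/\epsilon)$. It also prevents convergence of the subgradients, which are the decision variables in the dual version of the method.

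For the particular test of [KRR95], linear convergence is lost on much simpler problems.

**Example 1.1.** Let $h(s,u)=\frac12s^2+\frac12(s+u)^2$ and $f(s,u)=r|u|$, and start from $(1,0)$ with the zero model of $f$. Use the descent parameter $\beta=0.1$ and a constant prox coefficient $\rho>18$. For all large $r$ the method needs $\Theta(\log^2(1/\epsilon))$ iterations, whereas without the test it needs $O(\log(1/\epsilon))$. This is a special case of Theorem 5.3.

The closest earlier work is [DLR17], which gives an upper bound $O(\epsilon^{-1}\log(1/\epsilon))$ under quadratic growth for a multiblock version of the method. Upper bounds for the related proximal bundle methods are in [Kiw00, DiG23], and linear convergence with sufficiently large bundles on piecewise smooth problems with quadratic growth is proved in [LiZ26]. Rates for alternating linearization with a smooth term and without the descent test are in [GMS13]. Splitting without a test converges linearly on piecewise linear-quadratic problems [YaH16]. We know of no earlier lower bound that applies to every monotone rule.

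Our results concern the centers that drive the iteration. One can always report the best point found by a nonmonotone method, and for accelerated proximal gradient methods a monotone safeguard preserves the worst-case rate [BeT09].

In §2 we define the class of methods. The main lower bound is proved in §3, and upper bounds for the original test in §4. In §5 we turn to the dual method and scenario decomposition. In §6 we examine postponed descent steps and the simple decrease test.

## 2 Monotone alternating linearization

The following scheme leaves all decisions about the center open.

**Algorithm 2.1.**

**Step 0:** Take $x^1\in\operatorname{dom}h$, $z_f^0\in\mathbb R^n$, $g_f^0\in\partial f(z_f^0)$ and $\rho_1\ge\rho_{\min}>0$. Set $k=1$.

**Step 1:** With $\tilde f^k=f(z_f^{k-1})+\langle g_f^{k-1},\cdot-z_f^{k-1}\rangle$, compute
$$z_h^k=\arg\min\{h+\tilde f^k+\tfrac{\rho_k}2|\cdot-x^k|^2\},\qquad g_h^k=-g_f^{k-1}-\rho_k(z_h^k-x^k).$$

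**Step 2:** Choose $\tau_k\in[0,2]$ and $\rho_{k+1}\ge\rho_{\min}$. Set $x^{k+1/2}=x^k+\tau_k(z_h^k-x^k)$.

**Step 3:** With $\tilde h^k=h(z_h^k)+\langle g_h^k,\cdot-z_h^k\rangle$, compute
$$z_f^k=\arg\min\{\tilde h^k+f+\tfrac{\rho_{k+1}}2|\cdot-x^{k+1/2}|^2\},\qquad g_f^k=-g_h^k-\rho_{k+1}(z_f^k-x^{k+1/2}).$$

**Step 4:** Choose $\tau_k'\in[0,2]$ and set $x^{k+1}=x^{k+1/2}+\tau'_k(z_f^k-x^{k+1/2})$. Increase $k$ by 1 and return to Step 1.

The optimality conditions give $g_h^k\in\partial h(z_h^k)$ and $g_f^k\in\partial f(z_f^k)$. A run is *monotone* if $F(x^{k+1})\le F(x^{k+1/2})\le F(x^k)$ for all $k$. We write
$$N(\epsilon)=\inf\{k:F(x^k)-F^*\le\epsilon\}.$$

Put $\tilde F^k=h+\tilde f^k$, and
$$v_k=F(x^k)-\tilde F^k(z_h^k),\qquad \delta_k=F(z_h^k)-\tilde F^k(z_h^k).$$
The subgradient inequality for $\tilde F^k$ yields $v_k\ge\rho_k|z_h^k-x^k|^2$. For $\beta\in(0,1)$, the test of [KRR95] is
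$$F(z_h^k)\le F(x^k)-\beta v_k,\quad\text{equivalently}\quad\delta_k\le(1-\beta)v_k.\tag{2.1}$$

Two runs with $\rho_k\equiv\rho$ and $\tau_k'\equiv0$ have names.

- **ALIN** takes $\tau_k=1$ (a descent step) if (2.1) holds, and $\tau_k=0$ (a null step) otherwise.
- **DR** always takes $\tau_k=1$. This is the Douglas–Rachford iteration in the variable $x^k-g_f^{k-1}/\rho$.

The monotone runs also include those of [KRR95] with variable $\rho_k$, and those of [LPR14] (with a scalar metric), which test after both subproblems.

Dividing $h$, $f$, the subgradients and all $\rho_k$ by one constant leaves the points unchanged. In the proofs we therefore take $\rho_{\min}=1$, or $\rho=1$ when the coefficient is constant.

Two of our lower bounds use problems in $x=(w,u)\in\mathbb R^d\times\mathbb R$ of the form
$$h=\text{indicator of }\{u=0\},\qquad f(w,u)=\max\{\ell_+(w)+u,\ \ell_-(w)-u\},\tag{2.2}$$
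with $\ell_\pm$ finite and convex. Write $F(w)=\max\{\ell_+(w),\ell_-(w)\}$ and $\ell_\lambda=\frac{1+\lambda}2\ell_++\frac{1-\lambda}2\ell_-$.

**Lemma 2.2.** *Consider a run on (2.2) whose centers lie in $\operatorname{dom}h$. Write $x^1=(w^0,0)$, $x^{k+1/2}=(w^k,0)$, $z_f^k=(\hat w^k,\hat u_k)$ and $g_f^k=(\gamma^k,\lambda_k)$. Then for $k\ge0$,*
$$|\lambda_k|\le1,\qquad\gamma^k\in\partial\ell_{\lambda_k}(\hat w^k),\qquad w^{k+1}=w^k-\alpha_k\gamma^k,\quad\alpha_k\in[0,4].$$
*For $k\ge1$,*
$$\hat w^k=w^k-\gamma^k/\rho_{k+1},\qquad|\lambda_k-\lambda_{k-1}|\le\tfrac12\rho_{k+1}|\ell_+(\hat w^k)-\ell_-(\hat w^k)|.\tag{2.3}$$
*If $k\ge1$ and $\tau_k'=0$, then $z_h^{k+1}=(\hat w^k,0)$ and $\delta_{k+1}=F(\hat w^k)-\ell_{\lambda_k}(\hat w^k)$.*

**Proof.** The rule for the subdifferential of a maximum gives the first two relations and $f(z_f^k)=\ell_{\lambda_k}(\hat w^k)+\lambda_k\hat u_k$.

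Step 1 yields $z_h^k=x^k-(\gamma^{k-1},0)/\rho_k$ and $g_h^k=(0,-\lambda_{k-1})$. Step 3 then gives the formula for $\hat w^k$, and $\lambda_k-\lambda_{k-1}=-\rho_{k+1}\hat u_k$. Hence $\alpha_k=(\tau_k'+\tau_{k+1})/\rho_{k+1}$, with $\tau_0'=0$.

If $\hat u_k<0$, then $\lambda_k>-1$. The first function in the maximum is therefore active, so $2|\hat u_k|\le\ell_+(\hat w^k)-\ell_-(\hat w^k)$. The case $\hat u_k>0$ is symmetric. The last assertion follows by substitution. □

Thus $\lambda_k$ moves slowly wherever $\ell_+$ and $\ell_-$ are close. We shall make monotonicity force it to travel far nevertheless.

## 3 A lower bound for all monotone runs

Let $w=(s,y)\in\mathbb R^2$, and define
$$G_0(t,\xi)=\max\{0,\ 1+t+|\xi|,\ 1+60t+|\xi|\},$$
$$G_1(t,\xi)=\max\{0,\ 1+t-6\xi,\ 1+60t+|\xi|\}.$$
For $i=0,1,\dots$ put $\sigma_i=1000^{-i}$, and use the coordinates of *level $i$*:
$$t_i=s/\sigma_i-1000,\qquad\xi_i=y/\sigma_i.$$
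With $\mu=10^{-10}$ and $\nu=10^{-7}$, set
$$\ell_+(w)=\mu\Big[\frac\nu2|w|^2+\sum_{i\text{ even}}\sigma_i^2G_0(t_i,\xi_i)+\sum_{i\text{ odd}}\sigma_i^2G_1(t_i,\xi_i)\Big].\tag{3.1}$$
Define $\ell_-$ by exchanging $G_0$ and $G_1$. We use problem (2.2), with $x^1=z_f^0=(2000,0,0)$ and any $g_f^0\in\partial f(z_f^0)$. The constants are not optimized.

At each level, the piece $1+60t+|\xi|$ first steers the center onto the axis $y=0$. It then becomes inactive, and the center can pass without raising $F$ only if $G_0$ carries enough weight in $\ell_{\lambda_k}$. That weight must come from $\ell_+$ and $\ell_-$ alternately.

**Lemma 3.1.** *Let $|\lambda|\le1$ and $\gamma=(\gamma_s,\gamma_y)\in\partial\ell_\lambda(w)$. Then*
$$\tfrac12\mu\nu|w|^2\le\ell_\lambda(w)\le62\mu|w|^2,\qquad|\gamma|\le62\mu|w|.\tag{3.2}$$
*If $0<s\le3000$ and $|y|\le s$, then:*

(i) *$\gamma_s>0$ and $|\gamma_y|\le6\gamma_s$;*

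(ii) *if $y<0$, then $\gamma_y\le-\gamma_s/61$;*

(iii) *if $y>0$ and $t_i\notin[-1,0]$ for all $i$, then $\gamma_y\ge\gamma_s/61$.*

**Proof.** The term of level $i$ in the bracket of (3.1) is nonnegative and $61\sigma_i$-Lipschitz. It vanishes near $w$ if $\sigma_i>|w|$. Summing over $\sigma_i\le|w|$ gives the bound on $\gamma$. The bounds on $\ell_\lambda$ follow, using $\ell_\lambda(w)\le\langle\gamma,w\rangle$.

Now let $0<s\le3000$ and $|y|\le s$. At every level with $s\ge1100\sigma_i$ we have $59t_i>5|\xi_i|$, so only the last piece of $G_0$ and of $G_1$ is active. These levels contribute a multiple of $60s+|y|$ plus a constant near $w$, and the finite sum rule applies. Thus $\gamma=\mu(\nu w+\Gamma)$, where $\Gamma$ is a nonnegative combination of the gradients $(1,\pm1)$, $(1,-6)$, $(60,\pm1)$ of active pieces. This gives (i).

The first level with $s\ge1100\sigma_i$ has $\sigma_i\ge s/(1.1\cdot10^6)\ge\nu s$. Hence $\Gamma_s\ge60\nu s$, and so $\gamma_s\le\frac{61}{60}\mu\Gamma_s$.

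For $y<0$, all active gradients have a second component at most $-1/60$ times the first. This proves (ii). For $y>0$, the piece $1+t-6\xi$ can be active only if $1+t\ge6\xi$ and $59t\le-7\xi$, which forces $t\in[-1,0]$. Without that piece, $\Gamma_y\ge\Gamma_s/60$, and (iii) follows. □

In particular, $F$ is strongly convex, with minimizer $0$ and $F^*=0$.

We next confine the centers. Put $\omega=10^{-6}$, and
$$\Lambda(t)=\max\{0,\min\{7(0.001-t),\,10+t/70\}\},\qquad Y(s)=\omega s+\sum_i\sigma_i\Lambda(t_i).$$
The $i$th summand is supported in $300\sigma_i\le s\le1001\sigma_i$, and these intervals are disjoint. Hence $\omega s\le Y(s)\le s/2$. Moreover, $Y'\le1/61$ almost everywhere, and $Y'\le-6$ where some $t_i\in(-1.4,0.001)$. Let
$$\Omega=\{(s,y):0<s\le2000,\ -\omega s\le y\le Y(s)\}.$$

**Lemma 3.2.** *In a monotone run, all $w^k=(s_k,y_k)$ lie in $\Omega$, the sequence $\{s_k\}$ is nonincreasing, $|\hat w^k|\le|w^k|$, and*
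$$\max\{|\hat w^k-w^k|,\ |w^{k+1}-w^k|\}\le\omega s_k/10.\tag{3.3}$$

**Proof.** We have $w^0\in\Omega$. Suppose $w^k=(s,y)\in\Omega$, and write $\hat w^k=(\hat s,\hat y)$ and $w^{k+1}=(s',y')$.

Either $k=0$ and $\hat w^k=w^k$, or $\hat w^k$ is a proximal point at $w^k$ of a function minimized at $0$. In both cases $|\hat w^k|\le|w^k|\le\sqrt2s$. Lemma 2.2 and (3.2) now give (3.3), because $4\cdot62\sqrt2\mu<\omega/10$. So Lemma 3.1 applies at $\hat w^k$, and $\Delta:=s-s'\ge0$.

*Case 1: $|y|\le\omega s/2$.* Then $|y'|\le0.6\,\omega s\le\omega s'$.

*Case 2: $y<-\omega s/2$.* Then $\hat y,y'<0$, and Lemma 3.1(ii) gives $y'\ge y+\Delta/61\ge-\omega s'$.

*Case 3: $y>\omega s/2$.* Then $\hat y,y'>0$. If $t_i(\hat s)\in[-1,0]$ for some $i$, then (3.3) puts $t_i(s)$ and $t_i(s')$ in $(-1.4,0.001)$. By Lemma 3.1(i),
$$y'\le Y(s)+6\Delta\le Y(s').$$
Otherwise Lemma 3.1(iii) gives $y'\le Y(s)-\Delta/61\le Y(s')$. □

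**Lemma 3.3.** *Suppose a monotone run reaches a point with $t_i<-0.02$. Then there is an index $k_i$ with $t_i(w^{k_i})\in[-0.019,-0.011]$ and $(-1)^i\lambda_{k_i}>1/3$.*

**Proof.** Write $(t,\xi)$ for the coordinates of level $i$, and let
$$\mathcal K=\{k:t(w^k)\in[-0.019,-0.011]\}.$$
By (3.3), steps near this range have length at most $1.01\cdot10^{-4}$ in these coordinates. Thus $\mathcal K$ is a nonempty finite set of consecutive indices. By Lemma 3.2, for $k\in\mathcal K$ both $w^k$ and $\hat w^k$ satisfy
$$-0.02\le t\le-0.01,\qquad-0.002\le\xi\le0.009+7|t|.$$

At such points $1+t-6\xi>0$ and $59|t|>7|\xi|$. Hence the middle pieces of $G_0$ and $G_1$ are the only active ones at level $i$. Levels $j<i$ vanish nearby. At levels $j>i$ only the last piece is active, and $\sum_{j>i}\sigma_j=\sigma_i/999$.

The weight of $G_0$ at level $i$ in $\ell_{\lambda_k}$ is $p_k=(1+(-1)^i\lambda_k)/2$. Suppose that $p_k\le2/3$ for all $k\in\mathcal K$. Then
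$$0<\frac{\gamma^k_s}{\mu\sigma_i}\le1+\frac{60}{999}+1000\nu\le1.061,\qquad
\frac{\gamma^k_y}{\mu\sigma_i}\le p_k-6(1-p_k)+\frac1{999}+\nu\le-1.33.$$
Consequently,
$$y_{k+1}-y_k\ge1.25\,(s_k-s_{k+1}),\qquad k\in\mathcal K.\tag{3.4}$$

At the first index of $\mathcal K$ we have $t\ge-0.0112$ and $\xi\ge-0.001$. At the last index $k$ we have $t\le-0.0188$, so (3.4) gives $\xi>0$ there. Also $s_{k+1}<s_k$.

At this last point $G_0>G_1$. So $F$ is differentiable at $w^k$, with $0<\partial_sF\le1.061\mu\sigma_i$ and $\partial_yF\ge\mu\sigma_i$. By convexity and (3.4),
$$F(w^{k+1})-F(w^k)\ge\mu\sigma_i(1.25-1.061)(s_k-s_{k+1})>0.$$
This contradicts monotonicity. □

**Lemma 3.4.** *If a monotone run reaches $t_{i+1}<-0.02$, then*
$$\sum_{k_i<k\le k_{i+1}}\rho_{k+1}\ge\tfrac23\sigma_i^{-2}.$$

**Proof.** By Lemma 3.3, $k_i<k_{i+1}$ and $|\lambda_{k_{i+1}}-\lambda_{k_i}|>2/3$. For $k\ge k_i$, Lemma 3.2 gives $|\hat w^k|^2\le2\cdot10^6\sigma_i^2$. By (2.3) and (3.2), $|\lambda_k-\lambda_{k-1}|\le\rho_{k+1}\sigma_i^2$ for $k>k_i$. Sum these inequalities. □

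We can now state the main result.

**Theorem 3.5.** *For every $\rho_{\min}>0$ there are a problem (1.1) in $\mathbb R^3$ with $F$ strongly convex, starting data $x^1,z_f^0,g_f^0$, and constants $c,\epsilon_0>0$ with the following properties.*

(i) *In every monotone run of Algorithm 2.1, if $F(x^N)-F^*\le\epsilon$ with $0<\epsilon\le\epsilon_0$, then $\rho_1+\dots+\rho_N\ge c/\epsilon$. In particular, $N(\epsilon)\ge c/(\bar\rho\epsilon)$ if all $\rho_k\le\bar\rho$.*

(ii) *In every monotone run with $F(x^k)\to F^*$, the sequence $\{g_f^k\}$ does not converge.*

(iii) *For DR with any $\rho\ge\rho_{\min}$, we have $N(\epsilon)=O(\log(1/\epsilon))$, and $\{g_f^k\}$ converges.*

**Proof.** (i) Let $F(x^N)\le\epsilon$. Monotonicity and (3.2) give $s_N\le\bar s:=(2\epsilon/\mu\nu)^{1/2}$. For small $\epsilon$, let $i\ge0$ be the largest index with $999\sigma_{i+1}\ge\bar s$. Then $t_{i+1}(w^N)\le-1$, so $k_{i+1}<N$. Maximality of $i$ gives $\sigma_i=10^6\sigma_{i+2}=O(\sqrt\epsilon)$. Apply Lemma 3.4.

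(ii) Here $s_k\to0$, so Lemma 3.3 applies at every level. Hence $\limsup\lambda_k\ge1/3$ and $\liminf\lambda_k\le-1/3$.

(iii) For DR, $w^{k+1}=\hat w^k$ when $k\ge1$. Every $\ell_\lambda$ is $\mu\nu$-strongly convex with minimizer $0$, so
$$|w^{k+1}|\le|w^k|/(1+\mu\nu/\rho).$$
By (3.2), $F(x^k)$ and $\gamma^k$ tend to $0$ linearly. By (2.3), the increments of $\lambda_k$ are summable. □

**Remark 3.6.** The rule for increasing $\rho_k$ in [KRR95, Algorithm 3.1] does not evade (i). It permits an increase only if $\delta_k\ge\beta_0v_k/|z_h^k-x^k|$, where $\beta_0>0$ is fixed. On our problem, Lemma 2.2 and (3.2) give, for $k\ge2$,
$$\delta_k\le62\mu|\hat w^{k-1}|^2,\qquad v_k/|z_h^k-x^k|\ge|\gamma^{k-1}|\ge\mu\nu|\hat w^{k-1}|.$$
That algorithm converges, so $0\ne\hat w^k\to0$. Only finitely many increases can therefore occur, and $\{\rho_k\}$ is bounded.

## 4 Rates under the descent test

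We now consider ALIN, and use the following convergence result.

**Fact 4.1** ([KRR95, Theorem 4.8]). *For ALIN, $x^k$ converges to a minimizer $\hat x$ of $F$. The sequences $\{g_f^k\}$ and $\{g_h^k\}$ are bounded, $g_h^k+g_f^{k-1}\to0$, and $g_h^k+g_f^k\to0$. Every accumulation point $\hat g$ of $\{g_f^k\}$ satisfies $\hat g\in\partial f(\hat x)$ and $-\hat g\in\partial h(\hat x)$.*

It follows that $z_h^k\to\hat x$ and $z_f^k\to\hat x$. Let $L>0$ be a Lipschitz constant of $f$ on an open ball containing all these points. With $\rho=1$, let $\eta_k$ be the optimal value at Step 1, and put
$$e_k=F(x^k)-F^*,\quad\pi_k=F(x^k)-\eta_k,\quad d_k=|z_h^k-z_f^{k-1}|,\quad\Phi_k=\pi_k+2e_k/\beta.$$
Then $0\le\pi_k\le v_k$ and $\delta_k\le2Ld_k$. The next lemma follows the pattern of [KRR95, Lemma 4.3] and [DLR17, Lemma 3.5 of the preprint].

**Lemma 4.2.** *The sequence $\{\Phi_k\}$ is nonincreasing. More precisely:*

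(i) *at a null step, $\eta_{k+1}\ge\eta_k+d_{k+1}^2/2$ and $d_k\ge(1-\beta)\pi_k/(2L)$;*

(ii) *at a descent step, $\Phi_{k+1}\le\Phi_k-\pi_k-d_{k+1}^2/2$.*

**Proof.** Let $\eta_{k+1/2}$ be the optimal value at Step 3. The quadratic $\tilde h^k+\tilde f^{k+1}+\frac12|\cdot-x^{k+1}|^2$ has minimum $\eta_{k+1/2}$ at $z_f^k$. Since $h\ge\tilde h^k$, we get $\eta_{k+1}\ge\eta_{k+1/2}+d_{k+1}^2/2$. Moreover,
$$\eta_{k+1/2}\ge\min\{\tilde h^k+\tilde f^k+\tfrac12|\cdot-x^{k+1}|^2\}.$$
The right side is $\eta_k$ at a null step, and $\eta_k-|z_h^k-x^k|^2\ge\eta_k-v_k$ at a descent step.

At a null step, also $2Ld_k\ge\delta_k>(1-\beta)v_k$, which completes (i). At a descent step, $2(e_k-e_{k+1})/\beta\ge2v_k$, which gives (ii). □

Say that $F$ has *quadratic growth* if on each bounded set $F-F^*\ge\alpha\operatorname{dist}^2(\cdot,\operatorname{Arg\,min}F)$ for some $\alpha>0$. Convex piecewise linear-quadratic functions that attain their minimum have this property [Li95].

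**Theorem 4.3.** *Suppose $F$ has quadratic growth. Then ALIN satisfies:*

(i) $N(\epsilon)=O(1/\epsilon)$;

(ii) *$N(\epsilon)=O(\log^2(1/\epsilon))$, if $h$ and $f$ are piecewise linear-quadratic, or if $h$ is finite with a locally Lipschitz gradient.*

*The constants may depend on the problem, the parameters and the starting data.*

**Proof.** Let $E(x)=\min\{F+\frac12|\cdot-x|^2\}$, so that $\eta_k\le E(x^k)\le F(x^k)$. Put $\theta=\min\{1,\alpha\}$, with $\alpha$ valid on $\{x^k\}$. Evaluating the minimand at the fraction $\theta$ of the way from $x^k$ to its nearest minimizer gives
$$\pi_k\ge F(x^k)-E(x^k)\ge\theta e_k/2.\tag{4.1}$$

(i) By (4.1), $\pi_k\ge c\Phi_k$ for some $c>0$. Apply Lemma 4.2 to steps $k-1$ and $k$, and use $\pi_k\le\Phi_1$. Whether step $k\ge2$ is null or not, we obtain
$$\Phi_{k-1}-\Phi_{k+1}\ge c'\pi_k^2\ge c''\Phi_{k+1}^2.$$
Thus $\Phi_k=O(1/k)$.

(ii) Put $\Gamma_k=E(x^k)-\eta_k\in[0,\Phi_1]$. For any point $p$,
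$$\Gamma_k\le F(p)+\tfrac12|p-x^k|^2-\eta_k=(h-\tilde h^k)(p)+(f-\tilde f^k)(p)+\tfrac12|p-z_h^k|^2.\tag{4.2}$$
We claim that $\Gamma_k\le Cd_k^2$ for all large $k$. If $h$ is smooth, take $p=z_f^{k-1}$ in (4.2).

In the piecewise linear-quadratic case, consider
$$\mathcal R(d)=\{(a,g,b,g'):g\in\partial h(a),\ g'\in\partial f(b),\ a-b=d\}.$$
Its graph is a finite union of polyhedra [RoW98, Proposition 12.30]. By Robinson's theorem [Rob81], there is $\kappa$ such that every point of $\mathcal R(d)$ lies within $\kappa|d|$ of $\mathcal R(0)$, for all small $|d|$. Since $d_k\to0$, for large $k$ there is $(p,g,p,g')\in\mathcal R(0)$ within $\kappa d_k$ of $(z_h^k,g_h^k,z_f^{k-1},g_f^{k-1})$. Then
$$(h-\tilde h^k)(p)\le\langle g-g_h^k,p-z_h^k\rangle\le\kappa^2d_k^2.$$
The other two terms of (4.2) are bounded in the same way, which proves the claim.

At a null step with $k$ large, Lemma 4.2(i) now gives
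$$\Gamma_{k+1}\le Cd_{k+1}^2\le2C(\Gamma_k-\Gamma_{k+1}),\qquad d_{k+1}^2\le2\Gamma_k.$$
So $\Gamma_k$ and $d_k$ have geometrically decreasing bounds, uniform over all series of null steps. While $e_k>\epsilon$, a null step requires $d_k\ge c\epsilon$, by Lemma 4.2(i) and (4.1). Each series therefore has length $O(\log(1/\epsilon))$.

Finally, descent steps satisfy $e_{k+1}\le(1-\beta\theta/2)e_k$, so there are $O(\log(1/\epsilon))$ of them. □

Part (i) is the analogue of bounds known for bundle methods [DiG23]. Its role here is to show that Theorem 3.5(i) is sharp. Under quadratic growth and with bounded coefficients, no monotone rule has a better worst-case order than (2.1).

## 5 Dual application

Algorithm 5.1 of [KRR95] minimizes $\varphi(y)+\psi(My)$ by applying the method to $h=\psi^*$ and $f=\varphi^*(-M^T\cdot)$. Its decisions $y^k$ satisfy $My^k=-g_f^k$. Theorem 5.3 there shows that their accumulation points are optimal, provided that the dual has a solution and $\{\rho_k\}$ is bounded. Convergence of the whole sequence can fail.

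**Corollary 5.1.** *For every $\rho_{\min}>0$ there are a problem in $\mathbb R^3$ with $M=I$ and a unique dual solution, and starting data, for which the decisions $y^k$ of that algorithm are bounded but do not converge, whatever its remaining parameters. With the test deleted and a constant coefficient $\rho\ge\rho_{\min}$, they converge.*

**Proof.** Take $\psi=h^*$ and $\varphi=f^*(-\cdot)$, with $h$ and $f$ from §3. Boundedness follows from Lemmas 2.2, 3.1 and 3.2. Since $F(x^k)\to F^*$ by [KRR95, Theorem 4.8], Theorem 3.5(ii) and (iii) give the rest. □

The dual strategy for stochastic programming in [KRR95, §6.2] uses $f(x)=r|\Pi x|$, where $\Pi$ is an orthogonal projector and $r$ is large. With strictly convex quadratic scenario costs, it leads to
$$h(x)=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle,\quad H\succ0,\qquad f(x)=r|\Pi x|.\tag{5.1}$$

Let $V=\ker\Pi$ and $T=I-\Pi$, and let $x^*$ minimize $h$ on $V$. Let $\mu_1$ be the least eigenvalue of $S=TH|_V$. Start from $x^1=z_f^0\in V$ and $g_f^0=0$. Denote by $w$ the projection of $x^1-x^*$ on the eigenspace of $\mu_1$. We assume
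$$\Pi Hw\ne0,\qquad\beta>\mu_1/(\rho+\mu_1).\tag{5.2}$$

Normalize $\rho=1$ and $x^*=0$, and put $q=1/(1+\mu_1)>1-\beta$. Then $g^*=-\nabla h(0)$ lies in the range of $\Pi$. For $r'=r-|g^*|>0$,
$$F(x)-F^*\ge\tfrac12\langle x,Hx\rangle+r'|\Pi x|.\tag{5.3}$$

Let $x_0=x^1,x_1,\dots$ be the centers produced by the successive descent steps of ALIN. Put $t_j=Tx_j$, $n_j=\Pi x_j$ and $E_j=F(x_j)-F^*$. The test forces $n_j$ to decay faster than $t_j$, as we now show.

**Lemma 5.2.** *Assume (5.2), and fix $\sigma$ with $\max\{1-\beta,q^2\}<\sigma<q$. For all large $r$ there are infinitely many descent steps, $|n_j|\le\sigma^j$, and $q^{-j}t_j\to w_r$, where $Sw_r=\mu_1w_r$ and $\Pi Hw_r\ne0$.*

**Proof.** The optimality condition at Step 1 is
$$(I+H)z_h^k=x^k-g_f^{k-1}+g^*.\tag{5.4}$$
All $g_f^k$ lie in the range of $\Pi$. Applying $T$ at a descent step gives $t_{j+1}=Q(t_j-THn_{j+1})$, where $Q=(I+S)^{-1}$ has norm $q$. Hence
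$$t_j=Q^jt_0-\sum_{i=1}^jQ^{j-i+1}THn_i.\tag{5.5}$$
Since $\tilde F^k(z_h^k)\le\eta_k\le F^*+\frac12|x^k|^2$, the test (2.1) implies
$$E_{j+1}\le(1-\beta)E_j+\tfrac12(|t_j|^2+|n_j|^2).\tag{5.6}$$

Note that $E_0$ does not depend on $r$. Choose $A\ge E_0$ with $(\sigma-1+\beta)A\ge2|t_0|^2+\frac12$, and put $C=\|H\|A/(q-\sigma)$. Take $r'\ge A$ with $C/r'<|w|\le|t_0|$. We show by induction that
$$E_j\le A\sigma^j,\qquad|n_j|\le A\sigma^j/r',\qquad|t_j-Q^jt_0|\le Cq^j/r'.$$
These bounds hold for $j=0$. If they hold up to $j$, then $|t_j|^2\le4|t_0|^2\sigma^j$ and $|n_j|^2\le\sigma^j$. So (5.6), (5.3) and (5.5), in that order, give the three bounds for $j+1$.

In particular, $|t_j|\ge q^j(|w|-C/r')>0$. No center is optimal, so by Fact 4.1 there are infinitely many descent steps. By (5.5) and dominated convergence, $q^{-j}t_j$ tends to a vector $w_r$ in the eigenspace, with $|w_r-w|\le C/r'$. Thus $\Pi Hw_r\ne0$ for large $r$. □

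**Theorem 5.3.** *Consider problem (5.1) with the starting data above, and assume (5.2). For all sufficiently large $r$, ALIN has $N(\epsilon)=\Theta(\log^2(1/\epsilon))$, while DR has $N(\epsilon)=O(\log(1/\epsilon))$.*

**Proof.** The upper bound for ALIN is Theorem 4.3(ii). Put $P=(I+H)^{-1}$. The reflection $2P-I$ is a strict contraction, so DR converges linearly. Its values do too, since $F$ is locally Lipschitz.

For the lower bound, Fact 4.1 gives $g_f^k\to g^*$, and $|g^*|<r$. Subgradients of $f$ outside $V$ have norm $r$, so $\Pi z_f^k=0$ for large $k$. The definitions of $g_h^k$ and $g_f^k$ then yield
$$g_f^k-g_f^{k-1}=\Pi(z_h^k+x^{k+1}-x^k).$$
Subtracting consecutive equations (5.4), we obtain
$$\Pi z_h^{k+1}=B\,\Pi z_h^k+\Pi PT(x^{k+1}-x^k),\qquad B=\Pi(I-P)\Pi.$$
On the range of $\Pi$ we have $B\succeq bI$ for some $b\in(0,1)$. If $m_j$ null steps are made at the center $x_j$, then for large $j$,
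$$n_{j+1}=B^{m_j}\big[Bn_j+\Pi P(t_j-t_{j-1})\big].\tag{5.7}$$

By Lemma 5.2, the bracket divided by $q^j$ tends to $(1-1/q)\Pi Pw_r$. This limit is nonzero. Indeed, if $y=Pw_r$ were in $V$, then applying $T$ to $(I+H)y=w_r$ would give $y=qw_r$. Applying $\Pi$ would then give $\Pi Hw_r=0$.

Thus (5.7) implies $\sigma^{j+1}\ge c\,b^{m_j}q^j$ for large $j$ and some $c>0$. Hence
$$m_j\ge\frac{\log(q/\sigma)}{\log(1/b)}\,j-O(1).$$
By (5.3) and Lemma 5.2, $E_j\ge c'q^{2j}$. Accuracy $\epsilon$ therefore requires $\Omega(\log(1/\epsilon))$ descent steps, and summing the $m_j$ completes the proof. □

**Remark 5.4.** When $\Pi$ has rank one, (5.1) is piecewise linear-quadratic. For any $\beta\in(0,1)$ and $\rho>0$, condition (5.2) holds in Example 1.1 after $h$ is multiplied by a small constant. So Theorem 4.3(ii) is sharp for all parameter values, already in the plane.

## 6 Other acceptance rules

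### 6.1 Postponed descent steps

Without quadratic growth, DR needs $O(\epsilon^{-2})$ iterations when $f$ is Lipschitz near the iterates [DaY16]. No timing of descent steps that respects (2.1) can match this order with bounded coefficients.

**Proposition 6.1.** *Fix $\beta\in(0,1)$ and $\bar\rho\ge1$. For every small $\epsilon$ there is a problem in $\mathbb R^2$, with minimizer $0$, starting point $x^1=z_f^0=(3,0)$, and $f$ 2-Lipschitz on the ball of radius 10, with the following property. Every run with $1\le\rho_k\le\bar\rho$, $\tau_k'=0$ and $\tau_k\in\{0,1\}$, in which $\tau_k=1$ only if (2.1) holds, has $N(\epsilon)\ge c\,\epsilon^{-5/2}$. Here $c>0$ depends only on $\beta$ and $\bar\rho$.*

**Proof.** Use (2.2) with $d=1$, $A=200/\beta$, $\epsilon\le1/A$, and
$$\ell_\pm(s)=\epsilon s^2\pm a(s),\qquad a(s)=A\epsilon^2\sin\big(s/\sqrt{A\epsilon}\big).$$
Then $|a'|\le\epsilon$ and $|a''|\le\epsilon$, so $\ell_\pm$ are convex, and $F=\epsilon s^2+|a|$. Accuracy $\epsilon$ requires $s\le1$.

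By Lemma 2.2, a descent step from $s\in[1,3]$ lowers $s$ by at most $7\epsilon$, and lowers $F$ by at most $49\epsilon^2$. Test (2.1) gives $\beta\delta_k\le F(x^k)-F(z_h^k)$. So for $k\ge2$ the new center $s$ satisfies
$$|a(s)|-\lambda_{k-1}a(s)\le49\epsilon^2/\beta<A\epsilon^2/4.$$
If $|a(s)|\ge A\epsilon^2/2$, it follows that $\lambda_{k-1}\operatorname{sign}a(s)>1/2$.

The segment $[1,2]$ contains $\Omega(\epsilon^{-1/2})$ intervals on which $|a|\ge A\epsilon^2/2$, with alternating signs of $a$. Each is longer than $7\epsilon$, so each is visited. The total variation of $\lambda_k$ is therefore $\Omega(\epsilon^{-1/2})$. By (2.3), $|\lambda_k-\lambda_{k-1}|\le\bar\rho A\epsilon^2$, and the bound follows. □

### 6.2 Simple decrease

The loss in Theorem 5.3 comes from demanding a fixed fraction of the predicted decrease. Dropping that demand is unsafe.

**Proposition 6.2.** *There is a piecewise linear-quadratic problem in $\mathbb R^5$ on which, from suitable starting data, the run with $\rho_k\equiv1$ and $\tau'_k\equiv0$ that takes $\tau_k=1$ if $F(z_h^k)<F(x^k)$, and $\tau_k=0$ otherwise, makes infinitely many descent steps but has $\lim F(x^k)>F^*$.*

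**Proof.** By sign changes, the equation $a^{10}(2-a^2)=9-4a$ has roots $a_1\in(1.2,1.3)$ and $a_2\in(1.3,1.4)$. Let $U=\operatorname{diag}(a_1,a_2)$, and define points of $\mathbb R^2$ by
$$p_0=(a_i^2-2)_{i=1,2},\quad p_1=(2a_i-1)_{i=1,2},\quad p_2=(4-a_i)_{i=1,2},\quad p_{j+3}=-p_j.$$
Put $m_j=10$ if $3$ divides $j$, and $m_j=1$ otherwise. Direct substitution gives
$$U^{m_j}p_j=2p_{j-1}-p_{j-2}.\tag{6.1}$$

The determinants $D_j=\det(p_j,p_{j+1})$ have period 3. After division by $a_1-a_2$, they are
$$2a_1a_2-a_1-a_2+4,\qquad7,\qquad4(a_1+a_2)-a_1a_2-2.$$
These numbers lie in $(4,8)$. Hence $\det(p_j-p_{j-1},p_{j+1}-p_j)=D_{j-1}+D_j-D_{j+1}$ has the same sign as the $D_j$. So the $p_j$ are consecutive vertices of a convex symmetric hexagon. Let $\|\cdot\|$ be the norm having it as unit ball.

We claim that $\|U^mp_j\|>1$ for $0<m\le m_j$. Let the linear functional $l$ equal 1 on the edge $[p_{j-1},p_j]$. Then $l(U^mp_j)=\alpha a_1^m+(1-\alpha)a_2^m$ for some $\alpha$. If $\alpha\le1$, this is at least $a_1^m>1$. If $\alpha>1$, it is a concave function of $a_1^m$. It equals 1 at $m=0$, and by (6.1) it equals $2-l(p_{j-2})>1$ at $m=m_j$. The claim follows.

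Let $\Theta=(U-I)^{1/2}$. On $x=(s,y,u)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, take
$$h=\tfrac12s^2+\text{indicator of }\{u=0\},\qquad f=R\|u+\Theta y\|.$$
Let $\xi^k$ and $\zeta^k$ be the values of $\Theta y$ at $x^k$ and $z_h^k$. We have $g_f^k=(0,\Theta\lambda^k,\lambda^k)$, and Step 1 gives $\lambda^{k-1}=\Theta^{-2}(\xi^k-\zeta^k)$.

Step 3 is solved by a point with $u+\Theta y=0$ and $\lambda^k-\lambda^{k-1}=\zeta^{k+1}$, provided that this $\lambda^k$ has dual norm at most $R$. In that case,
$$U\zeta^{k+1}=\zeta^k+\xi^{k+1}-\xi^k.\tag{6.2}$$

Start with $s=1$, $\xi^1=p_0$, $z_f^0=0$ and $\lambda^0=\Theta^{-2}(p_0-p_1)$, so that $\zeta^1=p_1$. By (6.1) and (6.2), after a move from $p_{j-2}$ to $p_{j-1}$ the successive trial points are $U^{m_j-1}p_j,\dots,Up_j,p_j$. Only finitely many values of $\lambda^k$ arise in this pattern, so the proviso holds for large $R$.

At each trial,
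$$F(z_h^k)-F(x^k)=R(\|\zeta^k\|-1)-\tfrac38s^2,$$
where $s\in(0,1]$ is the first coordinate of $x^k$. For large $R$, the claim shows that exactly the trial points $p_j$ are accepted. The centers go round the hexagon forever, and $F(x^k)\downarrow R>0=F^*$. □

To sum up, with bounded coefficients the order $1/\epsilon$ on strongly convex problems is forced by monotonicity itself. On piecewise linear-quadratic problems, the order $\log^2(1/\epsilon)$ is exact for the test (2.1). We do not know whether some other monotone rule converges linearly on all problems of that class.

## References

[BeT09] A. Beck and M. Teboulle, *Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems*, IEEE Trans. Image Process. **18** (2009) 2419–2434.

[DaY16] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016; arXiv:1406.4834.

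[DiG23] M. Díaz and B. Grimmer, *Optimal convergence rates for the proximal bundle method*, SIAM J. Optim. **33** (2023) 424–454.

[DLR17] Y. Du, X. Lin and A. Ruszczyński, *A selective linearization method for multiblock convex optimization*, SIAM J. Optim. **27** (2017) 1102–1117; preprint arXiv:1511.01716.

[GMS13] D. Goldfarb, S. Ma and K. Scheinberg, *Fast alternating linearization methods for minimizing the sum of two convex functions*, Math. Programming **141** (2013) 349–382.

[Kiw00] K. C. Kiwiel, *Efficiency of proximal bundle methods*, J. Optim. Theory Appl. **104** (2000) 589–603.

[KRR95] K. C. Kiwiel, C. H. Rosa and A. Ruszczyński, *Decomposition via alternating linearization*, WP-95-051, IIASA, Laxenburg, 1995. Journal version: SIAM J. Optim. **9** (1999) 668–689.

[Li95] W. Li, *Error bounds for piecewise convex quadratic programs and applications*, SIAM J. Control Optim. **33** (1995) 1510–1529.

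[LiM79] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. **16** (1979) 964–979.

[LiZ26] Z. Lin and Z. Zhang, *Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration*, arXiv:2609.11480, 2026.

[LPR14] X. Lin, M. Pham and A. Ruszczyński, *Alternating linearization for structured regularization problems*, J. Mach. Learn. Res. **15** (2014) 3447–3481.

[Rob81] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud. **14** (1981) 206–214.

[RoW98] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[YaH16] W. H. Yang and D. Han, *Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems*, SIAM J. Numer. Anal. **54** (2016) 625–640.
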